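# Worst-Case Complexity of the Extended Kalman Filter and the Best Constant Forgetting Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cycles through the data the extended Kalman filter needs, in the worst case, to halve the residual of a nonlinear least squares problem. We assume that the Jacobian is Lipschitz and uniformly of full column rank, and that a fixed fraction of the residual lies in its range, as is automatic for square systems. The worst case is taken over problems with Kantorovich number at most $\kappa$, in a fixed dimension of at least six, and over a class of initial matrices of given weight. Without forgetting, and with a sufficiently large initial weight, the number of cycles is $e^{\Theta(\kappa)}$ times that weight. With the best constant forgetting factor and the matching initial weight, it is $\Theta(\kappa^2)$ for one data block and $\Theta(\kappa^{5/2})$ for three or more. Increasing the best rate of forgetting by a large constant factor can prevent convergence altogether.

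**Key words.** least squares, extended Kalman filter, forgetting factor, complexity

**AMS subject classifications.** 90C30, 90C60, 65K10, 93E11

## 1. Introduction

This paper concerns the problem

$$\text{minimize}\quad \|g(x)\|^2=\sum_{i=1}^m\|g_i(x)\|^2,\qquad x\in\Re^n,$$

where the *data blocks* $g_i$ are continuously differentiable vector functions. We write $J_i$ for the Jacobian of $g_i$ and $J$ for that of $g=(g_1,\dots,g_m)$. Vector norms are Euclidean, matrix norms are spectral, and a prime denotes transposition.

The extended Kalman filter (EKF) starts from a vector $x^0$ and a positive definite matrix $H^0$. Its $k$th cycle uses a *forgetting factor* $\lambda_k\in(0,1]$. It sets $\psi_0=x^{k-1}$ and $H_0=H^{k-1}$, computes for $i=1,\dots,m$

$$H_i=\lambda_kH_{i-1}+J_i(\psi_{i-1})'J_i(\psi_{i-1}),\qquad \psi_i=\psi_{i-1}-H_i^{-1}J_i(\psi_{i-1})'g_i(\psi_{i-1}),$$

and ends with $x^k=\psi_m$ and $H^k=H_m$.

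Davidon [Dav76] proposed this method with a constant factor $\lambda<1$, and Pappas [Pap82] proved local linear convergence for zero-residual problems. Bertsekas [Ber96] showed that limit points are stationary if the iterates are bounded, the blocks satisfy rank and Lipschitz conditions, and

$$1-\lambda_k^m\le b/k\quad\text{for some constant } b. \tag{1}$$

He observed that forgetting accelerates the method in practice, while too much of it causes oscillation. His analysis leaves open how large the acceleration is and how much forgetting is best.

Subsequent rate results mostly concern modified methods. Moriyama, Yamashita, and Fukushima [MYF03] add an adaptive stepsize, for which Gürbüzbalaban, Ozdaglar, and Parrilo [GOP15] prove a linear rate under a gradient growth condition. Zhou et al. [ZLL24] obtain a local superlinear rate by storing a linearization of every block. Stochastic analyses, such as [Lju79] and [CGP20], are asymptotic and use projection, regularization, or conditioning on convergence. We know of no matching global upper and lower bounds for the unmodified method.

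We give such bounds in terms of the Kantorovich number

$$\kappa=L\|g(x^0)\|/\sigma^2,$$

where $L$ is a Lipschitz constant of the Jacobian and $\sigma$ is a lower bound on its singular values. This number governs the global phase of regularized Gauss–Newton methods. Nesterov's method [Nes07] halves the residual of a uniformly nondegenerate system in $O(\kappa)$ iterations, and Yudin and Gasnikov [YuG26] show that this order is optimal among methods of Gauss–Newton type when underdetermined systems are allowed.

Under the assumptions of section 2, which include a nondecreasing memory length, we show that the worst-case progress of the EKF is measured by the sum of its implicit stepsizes. A sum of order $\kappa$ is always necessary, and it is sufficient when the stepsizes are small enough. Under (1) the sum grows only logarithmically, so the method takes exponential time. With a constant factor the sum grows linearly, but the largest safe stepsize is of order $\kappa^{-1}$ for one block and, in fixed dimension, $\kappa^{-3/2}$ for three or more. This gives the exponents $2$ and $5/2$. The upper bounds do not depend on $\|J\|$ or on the number of blocks beyond this distinction, and they assume neither bounded iterates nor full rank of individual blocks. In the lower bounds, the initial matrix is chosen together with the problem.

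Several ingredients have a history. It is known in the filtering literature that Jacobians evaluated at different points give the EKF spurious information [JuU01], [HuR13]; our bounds quantify the worst effect of this. Telescoping a function of $H$ is standard in the analysis of recursive least squares and the online Newton step [HAK07]. Building a hard problem around the iterates goes back to [NeY83] and, with interpolation, to [CGT10]. Oscillation of incremental gradient methods with a constant stepsize was analyzed in [Luo91].

## 2. The complexity of the EKF

Fix an initial weight $w_0>0$. Define the *memory* $w_k$, the *gain* $\gamma_k$, and the *clock* $\tau_k$ by

$$w_k=\lambda_k^mw_{k-1}+1,\qquad \gamma_k=1/w_k,\qquad \tau_k=\gamma_1+\cdots+\gamma_k.$$

A *schedule* is a choice of $w_0$ and $\{\lambda_k\}$ for which $w_k$ is nondecreasing. Equivalently, $1-\lambda_k^m\le\gamma_k$ for all $k\ge 1$. This holds whenever $\lambda_k$ is nondecreasing and $(1-\lambda_1^m)w_0\le1$. A *constant schedule* has $\lambda_k=\lambda<1$ and $w_0=1/(1-\lambda^m)$, so its gain is always $\gamma=1-\lambda^m$.

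Let $\pi(x)$ be the norm of the projection of $g(x)$ on the range of $J(x)$. For $\kappa\ge1$, a *$\kappa$-instance* is a triple $(g,x^0,H^0)$ for which there are $L,\sigma>0$, with $0<L\|g(x^0)\|\le\kappa\sigma^2$, such that for all $x,y,v$:

- **(A1)** $\|J_i(x)-J_i(y)\|\le L_i\|x-y\|$, where $\sum_iL_i^2\le L^2$.
- **(A2)** $\|J(x)v\|\ge\sigma\|v\|$.
- **(A3)** $\pi(x)\ge\frac12\|g(x)\|$.
- **(A4)** $\sigma\|v\|\le(v'H^0v/w_0)^{1/2}\le\|J(x^0)v\|+\kappa\sigma\|v\|$.

Condition (A3) excludes spurious stationary points, and follows from (A2) when $J$ is square. Condition (A4) admits the choices $H^0=w_0\sigma^2I$ and $H^0=w_0J(x^0)'J(x^0)$. The share of $H^0/w_0$ in $H^k/w_k$ is at most $e^{-\tau_k}$, so the slack in (A4) fades in $O(\log\kappa)$ units of the clock.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For a sufficiently small absolute constant $c_0$, put

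$$\gamma^*=\frac{c_0}{\kappa}\quad\text{if } m=1,\qquad\qquad \gamma^*=\frac{c_0}{\sqrt{n\kappa^3}}\quad\text{if } m\ge2.$$

**PROPOSITION 1 (upper bound).** *Consider a schedule with $\gamma_0\le\gamma^*$.*

(a) *On every $\kappa$-instance, $\|g(x^k)\|\le e^{2\kappa-c\tau_k}\|g(x^0)\|$ for all $k$.*

(b) *If (A3) is dropped and $\sum_{j=1}^k\gamma_j^2\le c_0/\kappa^2$, then*

$$\min_{j<k}\pi(x^j)\le C\left(\tau_k^{-1/2}+\kappa/\tau_k\right)\|g(x^0)\|.$$

**PROPOSITION 2 (lower bound).** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $n\ge4$, any $m$, and any schedule, some $\kappa$-instance satisfies $\|g(x^k)\|\ge\frac12\|g(x^0)\|$ whenever $\tau_k\le c\kappa$.*

**PROPOSITION 3 (too much forgetting).** *Consider a constant schedule with gain $\gamma$. Suppose that either*

(a) *$n\ge4$ and $\gamma\ge C\kappa^{-1}$, or*

(b) *$n\ge6$, $m\ge3$, and $\gamma\ge C\kappa^{-3/2}$.*

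*Then some $\kappa$-instance satisfies $\|g(x^k)\|\ge\|g(x^0)\|$ for all $k$.*

For given $n$, $m$, and schedule, let $N$ be the supremum over $\kappa$-instances of the first $k$ with $\|g(x^k)\|<\frac12\|g(x^0)\|$.

**COROLLARY 1.** *Let $\kappa\ge\kappa_0$ and $n\ge4$.*

(a) *If $\lambda_k\equiv1$, then $N\ge w_0(e^{c\kappa}-1)$. If also $w_0\ge1/\gamma^*$, then $N\le w_0e^{C\kappa}$.*

(b) *For every schedule satisfying (1), $N\ge e^{c\kappa/(1+b)-1}$.*

(c) *For a constant schedule with $\gamma\le\gamma^*$, we have $N\asymp\kappa/\gamma$. The infimum $N^*$ of $N$ over all constant schedules satisfies*

$$\begin{aligned}c\kappa^2&\le N^*\le C\kappa^2&&\text{if } m=1,\\ c\kappa^{5/2}&\le N^*\le C\sqrt n\,\kappa^{5/2}&&\text{if } m\ge3,\ n\ge6.\end{aligned}$$

*Proof.* Proposition 2 gives $\tau_N>c\kappa$ if $N$ is finite. When $\gamma_0\le\gamma^*$, Proposition 1 gives $N\le k$ as soon as $\tau_k\ge C\kappa$. For (a), use

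$$\log\Big(1+\frac{k}{w_0+1}\Big)\le\tau_k\le\log\Big(1+\frac{k}{w_0}\Big).$$

For (b), induction gives $w_k\ge k/(1+b)$, so $\tau_k\le(1+b)(1+\log k)$. For (c), we have $\tau_k=k\gamma$, and $N=\infty$ above the thresholds of Proposition 3. □

The following heuristic explains the role of $\kappa$. Take $L=\sigma=1$. For small gains, the pair $x$, $M=H/w$ approximately follows

$$\dot x=-M^{-1}J'g,\qquad \dot M=J'J-M$$

in clock time. If $x$ moves at speed $D$, then $M$ can exceed the current $J'J$ by about $D^2$. The cost decreases at a rate of at least about $D^2$ because of the motion, and at least about $\|g\|^2/(1+D^2)$ because of the gradient. These balance when $D^2\approx\|g\|$, and then $\|g\|$ falls by only a constant per unit of the clock. Section 3 makes this estimate rigorous, and section 4 builds a problem on which the balance persists.

## 3. Convergence with small gains

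We prove Proposition 1 with the help of three lemmas. Enlarge $L$ so that $L\|g(x^0)\|=\kappa\sigma^2$, and replace $x,g,H$ by $Lx/\sigma$, $Lg/\sigma^2$, $H/\sigma^2$. We may thus assume that $L=\sigma=1$ and $\|g(x^0)\|=\kappa$.

Consider cycle $k$. Quantities at its start carry no index and those at its end carry a plus sign, except that $\lambda=\lambda_k$ and $\gamma=\gamma_k$. Put

$$\rho=\lambda^m\ge1-\gamma,\qquad g=g(x),\qquad J=J(x),\qquad r=\|g\|,\qquad d=x^+-x,$$

$$\delta=\max_{0\le i<m}\|\psi_i-x\|,\qquad s=\operatorname{tr}H^{-1},\qquad \Delta=s/\rho-s^+.$$

Note that $\delta=0$ if $m=1$. Let $\tilde J$ and $\tilde g$ stack the blocks

$$\tilde J_i=J_i(\psi_{i-1}),\qquad \tilde g_i=g_i(\psi_{i-1})+\tilde J_i(x-\psi_{i-1}),$$

and let $\Lambda$ be the diagonal matrix that multiplies block $i$ by $\lambda^{m-i}$. By (A1),

$$\|\tilde J-J\|\le\delta,\qquad\|\tilde g-g\|\le\delta^2/2.$$

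Put $B_i=\sum_{j\le i}\lambda^{-j}\tilde J_j'\tilde J_j$ and $K_i=H+B_i$. The least squares form of the Kalman recursion [Ber96, eq. (4)] gives

$$\psi_i-x=-K_i^{-1}\sum_{j\le i}\lambda^{-j}\tilde J_j'\tilde g_j. \tag{2}$$

In particular, $H^+=\rho H+\tilde J'\Lambda\tilde J$ and $H^+d=-\tilde J'\Lambda\tilde g$.

The lemmas assume that at the start of each of the cycles $1,\dots,k$,

$$r\le2\kappa,\qquad H\succeq(w/3)I. \tag{3}$$

In particular, $\gamma r\le2c_0$.

**LEMMA 1.** *We have $\|\tilde g\|\le2r$ and $\delta^2\le4r^2\min\{4\gamma,\Delta\}$.*

*Proof.* Since $H^{-1}-K_i^{-1}=K_i^{-1}(B_i+B_iH^{-1}B_i)K_i^{-1}$ and $K_i\preceq K_m=H^+/\rho$, we have

$$K_i^{-1}B_iK_i^{-1}\preceq H^{-1}-\rho(H^+)^{-1}.$$

Hence (2) gives

$$\|\psi_i-x\|^2\le\big\|(\rho H)^{-1}-(H^+)^{-1}\big\|\sum_{j\le i}\|\tilde g_j\|^2.$$

The matrix here is positive semidefinite. Its norm is therefore at most its trace $\Delta$, and at most $3/(\rho w)=3\gamma/(1-\gamma)\le4\gamma$. If $\|\psi_j-x\|^2\le16\gamma r^2$ for all $j<i$, then the sum is at most $(r+8\gamma r^2)^2\le4r^2$. Both claims follow by induction on $i$. □

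**LEMMA 2.** *We have $H^k\succeq(w_k/3)I$.*

*Proof.* For $m=1$ this is immediate from (A2) and (A4). Let $m\ge2$, and let $h$ be the least eigenvalue of $H$. Since $\|\tilde Jv\|^2\ge(\frac12-\delta^2)\|v\|^2$, Lemma 1 gives

$$h^+\ge\rho h+\rho/2-16\kappa^2(s/\rho-s^+).$$

Using $s\le3n\gamma_0$ and $1/\rho-\rho\le3\gamma_0$, we obtain

$$h^+-16\kappa^2s^+\ge\rho(h-16\kappa^2s)+\rho/2-144n\kappa^2\gamma_0^2\ge\rho(h-16\kappa^2s)+\tfrac13.$$

Initially $h-16\kappa^2s\ge w_0(1-16n\kappa^2\gamma_0^2)\ge w_0/3$. Thus $h-16\kappa^2s\ge w/3$ persists through cycle $k$. □

To measure the distance to the remembered linearization points, define

$$S_0(y)=(\|y-x^0\|+\kappa)^2,\qquad S_k(y)=(1-\gamma_k)S_{k-1}(y)+\gamma_k(\|y-x^{k-1}\|+\delta_k)^2.$$

By (A1), (A4), and induction,

$$H^k/w_k\preceq2J(y)'J(y)+2S_k(y)I\qquad\text{for all } y. \tag{4}$$

By Minkowski's inequality, $\sqrt{S_k}$ is 1-Lipschitz. Put

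$$D_k^2=S_k(x^k),\qquad U_k=\|g(x^k)\|^2+D_k^2/36.$$

**LEMMA 3.** *With $\pi=\pi(x)$, we have*

$$U^+\le U-c\gamma\Big(\frac{\pi^2}{1+D^2}+D^2\Big)+C\gamma r^2(\delta^2+\gamma). \tag{5}$$

*Proof.* Write $\|v\|_*^2=v'(H^+)^{-1}v$, $E=d'H^+d$, and $p=J'g$. Then $H^+d=-(p+e)$, where

$$e=(\tilde J-J)'g+\tilde J'\Lambda(\tilde g-g)+\tilde J'(\Lambda-I)g.$$

We have $H^+\succeq I/(3\gamma)$ and $H^+\succeq\tilde J'\Lambda\tilde J$. Together with Lemma 1, these give

$$\|e\|_*\le\sqrt{3\gamma}\,\delta r+\delta^2/2+\rho^{-1/2}\gamma r,\qquad\text{so}\qquad \|e\|_*^2\le C\gamma r^2(\delta^2+\gamma). \tag{6}$$

They also give $E\le\|\tilde g\|^2\le4r^2$, $\|d\|^2\le3\gamma E$, and

$$\|Jd\|\le\big(\rho^{-1/2}+\delta\sqrt{3\gamma}\big)\sqrt E\le1.1\sqrt E.$$

Since $p'd=-E-e'd$, it follows that

$$\|g+Jd\|^2\le r^2-0.69E+10\|e\|_*^2.$$

Now $\|g(x^+)\|\le\|g+Jd\|+\|d\|^2/2$, with $\|g+Jd\|\le4r$ and $\|d\|^2\le r$. Squaring adds at most $5r\|d\|^2\le15\gamma rE$, so

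$$(r^+)^2\le r^2-E/2+10\|e\|_*^2. \tag{7}$$

Next, $S_k(x)=(1-\gamma)D^2+\gamma\delta^2$ and $D^+\le\sqrt{S_k(x)}+\|d\|$. Therefore

$$(D^+)^2\le(1+\gamma/2)S_k(x)+(3/\gamma)\|d\|^2\le(1-\gamma/2)D^2+2\gamma\delta^2+9E. \tag{8}$$

Finally, (4) at $y=x$, with $I\preceq J'J$ and $\gamma\delta^2\le1$, gives $\gamma H^+\preceq4(1+D^2)J'J$. As $\pi^2=p'(J'J)^{-1}p$,

$$E\ge\tfrac12\|p\|_*^2-\|e\|_*^2\ge\frac{\gamma\pi^2}{8(1+D^2)}-\|e\|_*^2. \tag{9}$$

Add $1/36$ times (8) to (7), and use (6), (9), and $\gamma\delta^2\le16\gamma^2r^2$. □

*Proof of Proposition 1.* (a) Let $\varphi(U)=\min\{U,\sqrt U\}$. By (A3), treating $D\le1$ and $D>1$ separately,

$$\frac{\pi^2}{1+D^2}+D^2\ge c\,\varphi(U).$$

The function $\Psi(U)=\int_1^Udt/\varphi(t)$ is increasing and concave. It equals $2(\sqrt U-1)$ for $U\ge1$, and $\Psi(U)\ge\log U$ everywhere.

Suppose that $U_j\le4\kappa^2$ for all $j<k$. This holds for $k=1$, because $U_0=\frac{37}{36}\kappa^2$. By Lemma 2 and induction, (3) holds for cycles $1,\dots,k$. In each of them $r^2/\varphi(U)\le2\kappa$, so concavity and Lemmas 1 and 3 give

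$$\Psi(U^+)\le\Psi(U)-c\gamma+C\kappa\gamma^2+C\kappa^3\gamma\Delta. \tag{10}$$

The last term is absent when $m=1$. Otherwise, use $\Delta_j\le s_{j-1}-s_j+2\gamma_js_{j-1}$ and sum by parts. Since the gains are nonincreasing,

$$\sum_{j=1}^k\gamma_j\Delta_j\le n\gamma_0^2(1+6\tau_k).$$

Summing (10), we obtain for small $c_0$

$$\Psi(U_k)\le\Psi(U_0)+1-c\tau_k.$$

Hence $U_k\le4\kappa^2$, which completes the induction. Moreover $\log U_k\le3\kappa-c\tau_k$, which proves (a).

(b) Under (3), the last term of (5) is at most $C\gamma^2\kappa^4$. These terms sum to at most $\kappa^2$ over the first $k$ cycles, so again $U_j\le4\kappa^2$ by induction. Since $\pi^2/(1+D^2)+D^2\ge\frac12\min\{\pi^2,\pi\}$, summing (5) gives

$$\tau_k\min_{j<k}\min\{\pi(x^j)^2,\pi(x^j)\}\le C\kappa^2.$$

This is the claim, because $\|g(x^0)\|=\kappa$. □

## 4. Slow convergence

It suffices to construct instances in the smallest dimension and with the fewest blocks claimed. Further blocks can be identically zero and placed first. A further variable can be added as its own residual in the last block, with initial value $0$ and initial matrix entry $w_0$. We first dispose of large gains.

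*Example 1.* Let $n=m=1$, and fix a schedule. Put $x^k=(-2)^k$ and $g(x)=x+f(x)$, where

$$f(x^k)=(3w_{k+1}-1)x^k,\qquad f'(x^k)=0,$$

and $f$ is cubic between neighboring points. Then $f$ is nondecreasing, so $\sigma=1$. A cubic with zero end slopes has second derivative at most six times its increment divided by the squared length of the interval. Since $w_k\le kw_1$, this gives $|f''|\le24w_1$.

With $H^0=w_0$, the EKF has $H^k=w_k$ and generates exactly the points $x^k$. The residual $|g(x^k)|=3w_{k+1}2^k$ increases without bound. This is a $\kappa$-instance for every $\kappa\ge72w_1^2$. It therefore proves Propositions 2 and 3 when $\gamma_1$ exceeds any fixed absolute constant, and we may assume from now on that the gains are small.

The remaining examples have variables $x,z\in\Re^2$. We identify $\Re^2$ with the complex plane, and write $\mathrm i$ for the imaginary unit and $|\cdot|$ for the modulus. The residual is

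$$g(x,z)=\big(\hat g(x),\ Bz-\Phi(x)\big), \tag{11}$$

where $B$ is a large scalar and $\hat g(x)=x$ unless stated otherwise.

**LEMMA 4.** *Suppose that at the start of a cycle $Bz=\Phi(x)$, $D\hat g(x)=I$, and $H/w$ has the quadratic form*

$$(\xi,\zeta)\mapsto\xi'M\xi+|B\zeta-A\xi|^2. \tag{12}$$

*Put $u=D\Phi(x)-A$. Then $H^+/w^+$ has the form (12) with*

$$M^+=(1-\gamma)M+\gamma I+\gamma(1-\gamma)u'u,\qquad A^+=A+\gamma u, \tag{13}$$

*and the step is*

$$d=x^+-x=-\gamma(M^+)^{-1}\hat g(x),\qquad B(z^+-z)=A^+d. \tag{14}$$

*Proof.* The new form is $1-\gamma$ times (12) plus $\gamma(|\xi|^2+|B\zeta-(A+u)\xi|^2)$. Completing the square gives (13). The step minimizes half of the new form plus $\gamma\hat g(x)'\xi$, which gives (14). □

We shall choose the matrices $u_k$ and then define

$$G_k=A_k+u_k,\qquad\Phi_0=0,\qquad\Phi_{k+1}=\Phi_k+A_{k+1}d_{k+1}, \tag{15}$$

where $d_{k+1}=x^{k+1}-x^k$. If $\Phi(x^k)=\Phi_k$, $D\Phi(x^k)=G_k$, and $z^0=0$, then the second residual in (11) vanishes at every iterate. Lemma 4 then applies in every cycle, whatever the value of $B$.

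**LEMMA 5.** *Suppose that finitely many points $x^k$ lie in the closed unit disc, and that for some $a\ge1$ and all $j,k$,*

$$\|G_k-G_j\|\le Ca^2|x^k-x^j|,\qquad|\Phi_k-\Phi_j-G_j(x^k-x^j)|\le Ca^2|x^k-x^j|^2. \tag{16}$$

*Suppose also that $\Phi_0=0$, $\|G_0\|\le Ca^2$, $\|u_0\|\le Ca$, and $I\preceq M_0\preceq Ca^2I$. Then there are $B$ and a function $\Phi$ with the values $\Phi_k$ and Jacobians $G_k$ such that (11), with $\hat g(x)=x$, satisfies (A1)–(A3) with $L=O(a^2)$ and $\sigma^2=1/3$. The initial matrix given by (12) satisfies (A4) once $\kappa$ is a sufficiently large multiple of $a$.*

*Proof.* We use the Whitney extension theorem in its $C^{1,1}$ form [Whi34], [Gla58]. It states that values and gradients satisfying the two inequalities (16), with constant $\ell$ in place of $Ca^2$, extend to a function on $\Re^2$ whose gradient is $O(\ell)$-Lipschitz. Apply it to each component.

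On the disc of radius 2, the extension and its Jacobian are $O(a^2)$. Multiplying by a fixed cutoff that equals 1 near the unit disc gives a compactly supported $\Phi$ with $O(a^2)$-Lipschitz Jacobian. Take $B\ge\max\{1,\|A_0\|,\sup\|D\Phi\|\}$. For any $G$ with $\|G\|\le B$,

$$|\xi|^2+|\zeta|^2\le3\big(|\xi|^2+|B\zeta-G\xi|^2\big).$$

This gives (A2) and the lower bound in (A4). Condition (A3) holds because the system is square. Finally, the square root of the initial form (12) is at most $|B\zeta-G_0\xi|+O(a)|\xi|$, which gives the upper bound in (A4). □

We now choose $u_k$ so that the spurious information $u'u$ lies across the direction of motion. The filter then turns slowly and spirals around the solution.

Let $a$ and $\nu$ be large parameters. At the end of cycle $k$, define a speed $v>0$ and an orthonormal frame by

$$-M^{-1}x=v\mathbf t,\qquad\mathbf n=\mathrm i\mathbf t.$$

Put $\phi=e^{\mathrm i\nu\tau_k}$. Define real numbers $P,Q,R$ and complex numbers $\alpha,\beta,\mu$ by writing, in this frame,

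$$M=\begin{pmatrix}P&aQ\\aQ&a^2R\end{pmatrix},\qquad A=\beta\mathbf t'+a\alpha\mathbf n',\qquad\alpha=\mu+\frac{\phi}{\mathrm i\nu}.$$

Our choice is

$$u=ah\,\mathbf n',\qquad h=\phi-\mu-\beta.$$

The rotating factor $\phi$ and the feedback $-\mu-\beta$ serve to keep $A$ from drifting. We start with $|x^0|=1$ and with the state $Y=(P,Q,R,\mu,\beta)$ equal to $Y^*=(3,1,1,0,0)$. Then $M_0\succeq I$ for $a\ge2$.

**LEMMA 6.** *Let $\mathcal O$ be a neighborhood of $Y^*$. If $\nu$ is large enough, $a\ge\nu$, and all gains are at most $\nu^{-2}$, then the recursion (13), (14) keeps $Y$ in $\mathcal O$. In each cycle,*

$$x=-v(P\mathbf t+aQ\mathbf n),\qquad d=\gamma v\big[(1+O(\gamma))\mathbf t+O(\gamma/a)\mathbf n\big]. \tag{17}$$

*Proof.* We compute in a fixed small neighborhood of $Y^*$, with constants independent of $a$ and $\nu$. Use the frame at the start of the cycle. Put $S=\operatorname{diag}(1,a)$ and $e_1=(1,0)'$, and write $M=SWS$ and $M^+=S\hat WS$. By (13), the entries of $\hat W$ are

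$$\hat P=(1-\gamma)P+\gamma,\qquad\hat Q=(1-\gamma)Q,\qquad\hat R=(1-\gamma)R+\gamma a^{-2}+\gamma(1-\gamma)|h|^2.$$

Thus $\hat We_1=(1-\gamma)We_1+\gamma e_1$. Since $x=-vSWe_1$, we obtain

$$d=\gamma vS^{-1}y,\qquad y=\hat W^{-1}We_1=e_1+\gamma(e_1-W^{-1}e_1)+O(\gamma^2).$$

This proves (17). The new velocity is

$$-(M^+)^{-1}x^+=vS^{-1}\big(y-\gamma\hat W^{-1}S^{-2}y\big)=vS^{-1}\big[e_1+\gamma(e_1-2W^{-1}e_1)+O(\gamma^2)\big].$$

The frame therefore turns through the angle

$$\frac{\gamma}{a}\big(\Omega+O(\gamma)\big),\qquad\Omega=\frac{2Q}{PR-Q^2}.$$

Express $M^+$ and $A^+$ in the new frame, and use $\phi^+=\phi+\mathrm i\nu\gamma\phi+O(\nu^2\gamma^2)$. The result is $Y^+=Y+\gamma F(Y,\phi)+O(\gamma/\nu)$, where

$$F=\big(1-P+2\Omega Q,\ \ \Omega R-Q,\ \ |h|^2-R,\ \ -\mu-\beta,\ \ \Omega\mu\big).$$

We have $F(Y^*,\phi)=0$. With $|h|^2$ replaced by 1, the linearizations in $(P,Q,R)$ and in $(\mu,\beta)$ are

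$$\begin{pmatrix}-2&6&-3\\-\frac12&1&-\frac12\\0&0&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-1&-1\\1&0\end{pmatrix}.$$

Their characteristic polynomials are $(t+1)(t^2+t+1)$ and $t^2+t+1$, so both matrices are stable. Let $V_1$ and $V_2$ be quadratic Lyapunov functions for them, centered at $Y^*$.

The only first-order coupling is through $|h|^2-1=O(|\mu|+|\beta|)$. Hence, for a large absolute constant $C_1$, the function $V=V_1+C_1V_2$ satisfies $\nabla V'F\le-cV$ near $Y^*$, uniformly in $\phi$. It follows that

$$V^+\le(1-c\gamma)V+C\gamma/\nu.$$

Since $V=0$ initially, induction gives $V=O(1/\nu)$ throughout when $\nu$ is large. □

*Proof of Proposition 2.* Fix a small $\mathcal O$, and fix $\nu$ as in Lemma 6; it is now an absolute constant. By Example 1, we may assume that all gains are at most $\nu^{-2}$.

By (17), $v\asymp|x|/a$. As long as $|x|\ge\frac12$, each cycle therefore has the following effects:

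- The step has length $\asymp\gamma/a$.
- The radius $|x|$ decreases by an amount $\asymp\gamma/a^2$.
- The polar angle of $x$ increases by an amount $\asymp\gamma/a$.

Since $\gamma_k\ge1/(w_0+k)$, the clock is unbounded. So there is a first index $\bar k$ with $|x^{\bar k}|<\frac12$, and $\tau_{\bar k}\ge ca^2$.

We verify (16) for the indices up to $\bar k$. We have $G=\beta\mathbf t'+a(\alpha+h)\mathbf n'$. The numbers $\alpha,\beta,h$ are bounded and change by $O(\gamma)$ per cycle, and the frame turns by $O(\gamma/a)$. With (15) and (17), this gives

$$\|G_l\|\le Ca,\qquad\|G_l-G_{l-1}\|\le Ca\gamma_l,\qquad|\Phi_l-\Phi_{l-1}|\le C\gamma_l/a,$$

$$|\Phi_l-\Phi_{l-1}-G_{l-1}d_l|=(1-\gamma_l)|u_{l-1}d_l|\le C\gamma_l^2/a.$$

Take two indices $j\ne k$, and put $T=|\tau_k-\tau_j|$ and $\ell=|x^k-x^j|$. Let $c_1$ be a small absolute constant.

If $T\le c_1a$, the polar angles show that $\ell\ge cT/a$. Summing the one-step estimates bounds the left-hand sides of (16) by $CaT$ and $CT^2$, respectively, as required.

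If $T>c_1a$, the radii show that $\ell\ge cT/a^2\ge c/a$. The left-hand sides of (16) are then at most $Ca\le Ca^2\ell$ and $CT/a+Ca\ell\le Ca^2\ell^2$.

Thus Lemma 5 applies. Taking $a$ to be a small multiple of $\sqrt\kappa$ gives a $\kappa$-instance. On it, $\|g(x^k,z^k)\|=|x^k|\ge\frac12$ for all $k<\bar k$, and $\tau_{\bar k}\ge c\kappa$. □

## 5. Periodic orbits with a constant forgetting factor

We prove Proposition 3 by closing the spiral into a circle. This requires a small tangential force that no descent flow could sustain around a closed curve, and the discrete nature of the method supplies it. With one block it comes from the variation of $g$ between consecutive iterates. With three blocks it comes from the excursion within each cycle, which is much longer than the net step.

By Example 1, we may let $\gamma$ be small. Put $\rho=1-\gamma$, and let $K=\lceil\gamma^{-3/2}\rceil$ in case (a) and $K=\lceil\gamma^{-4/3}\rceil$ in case (b). Set

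$$\theta=2\pi/K,\qquad\omega=\theta/\gamma,\qquad x^k=e^{\mathrm ik\theta},\qquad\mathbf t_k=\mathrm ix^k,\qquad\mathbf n_k=-x^k.$$

Thus $\omega\asymp\gamma^{1/2}$ in case (a) and $\omega\asymp\gamma^{1/3}$ in case (b). The notation $o(\cdot)$ refers to $\gamma\to0$.

For parameters $a\asymp1/\omega$ and $\iota\in[0,1]$, define

$$u_k=ae^{2\mathrm ik\theta}\mathbf n_k',\qquad A_k\xi=-\frac{a\gamma}{2}\left(\frac{e^{\mathrm ik\theta}\xi}{e^{\mathrm i\theta}-1}+\frac{e^{3\mathrm ik\theta}\bar\xi}{e^{3\mathrm i\theta}-1}\right),$$

$$M_{k+1}=I+\gamma\sum_{l\ge0}\rho^l\big(\rho a^2\,\mathbf n_{k-l}\mathbf n_{k-l}'+\iota\,\mathbf t_{k-l}\mathbf t_{k-l}'\big).$$

These sequences have period $K$. They satisfy (13), with the extra term $\gamma\iota\,\mathbf t_k\mathbf t_k'$ in the formula for $M_{k+1}$.

**LEMMA 7.** *The data (15) have period $K$ and satisfy the hypotheses of Lemma 5. Moreover, $-M_{k+1}d_{k+1}/\gamma=qx^k$ for all $k$, where*

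$$q=a^2\Sigma+\iota\Sigma_1-\mathrm i\omega+o(\omega),\qquad\Sigma=\omega^2\big(1-2\mathrm i\omega+o(\omega)\big),\qquad|\Sigma_1|\le\omega. \tag{18}$$

*The quantities $\Sigma$, $\Sigma_1$, and the $o(\omega)$ terms do not depend on $a$ or $\iota$.*

*Proof.* The increment $A_{k+1}d_{k+1}$ is a constant multiple of $e^{2\mathrm ik\theta}$, so it sums to zero over a period. We have $\|G_k\|\le Ca/\omega\le Ca^2$, and

$$\|G_{k+1}-G_k\|\le Ca\gamma\le Ca^2\theta,\qquad|\Phi_{k+1}-\Phi_k-G_kd_{k+1}|=\rho|u_kd_{k+1}|\le a\theta^2.$$

Summing along the shorter arc between two points gives (16). The bounds on $u_0$ and $M_0$ are clear.

By rotational symmetry, it suffices to compute $q$ at $k=0$. The identity term of $M_1$ contributes $-(e^{\mathrm i\theta}-1)/\gamma=-\mathrm i\omega+o(\omega)$. The coefficient of $\iota$ has modulus at most $\theta\sum_l\rho^l=\omega$. The coefficient of $a^2$ is

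$$\Sigma=\rho\sum_{l\ge0}\rho^le^{-\mathrm il\theta}\big(\cos l\theta-\cos(l+1)\theta\big).$$

The factor multiplying $\rho^l$ in this sum equals

$$(l+\tfrac12)\theta^2-\mathrm il(l+\tfrac12)\theta^3+O\big((l+1)^3\theta^4\big).$$

Summation gives $\Sigma=\omega^2(1-2\mathrm i\omega+O(\gamma+\omega^2))$, and $\gamma=o(\omega)$. □

Below, $\chi$ is a fixed smooth function with values in $[0,1]$ that equals 1 on $[0,\frac14]$ and vanishes on $[\frac13,\infty)$. We take $\Phi$ and $B$ from Lemma 5.

*Proof of Proposition 3(a).* Take $a=1/\omega$ and $\iota=0$, so that $q=1+O(\omega)$. In (11), use

$$\hat g(x)=qx+(1-q)\sum_{k=0}^{K-1}\chi\big(|x-x^k|/\theta\big)(x-x^k).$$

The terms of the sum have disjoint supports. Hence $\hat g(x^k)=qx^k$ and $D\hat g(x^k)=I$. By Lemmas 4 and 7, the EKF follows the points $x^k$ forever, with residual norm $|q|$.

Everywhere $D\hat g=I+O(\omega)$, and $D\hat g$ is Lipschitz with constant $O(\omega/\theta)=O(1/\gamma)$. The system is square, and the estimates in the proof of Lemma 5 give (A1)–(A4) with $\sigma^2=1/12$ and $L=O(a^2+1/\gamma)=O(1/\gamma)$. It is therefore a $\kappa$-instance for all $\kappa\ge C/\gamma$. □

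*Proof of Proposition 3(b).* We keep $\hat g(x)=x$ and introduce a third complex variable $y$, which will trace a small triangle in each cycle. Let $\epsilon$ be a small absolute constant, to be fixed below, and put

$$\nu=\big\lceil\omega/(\gamma\epsilon^4)\big\rceil,\qquad Z=(x/|x|)^\nu,\qquad\hat y=\chi(\nu|y|)\,y.$$

For a number $\varrho>0$ to be determined, let

$$y_0=\varrho e^{-\mathrm i\nu\theta},\qquad y_1=0,\qquad y_2=\mathrm i\varrho,\qquad y_3=\varrho.$$

Number the last three blocks $j=1,2,3$. Block $j$ contains the pair of complex residuals

$$\epsilon\,\chi\big(\big||x|-1\big|\big)\,\big(\bar Z\hat y+p_j,\ \ \hat y+y_{j-1}Z\big), \tag{19}$$

where $p_j$ is a constant. Block 3 also contains $g_{\rm main}=(x,\ Bz-\Phi(x),\ y)$. We shall arrange that, in the cycle starting at $x^k$, block $j$ is linearized at $x=x^k$, $y=y_{j-1}Z$. We shall also have $\nu\varrho<\frac14$, so the cutoffs equal 1 near these points.

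*The effect of (19).* Consider a displacement $(\xi,\upsilon)$ of $(x,y)$ from such a point, and put $t=\mathbf t_k'\xi$. The differential of (19) is

$$\epsilon\big(\bar Z(\upsilon-\mathrm i\nu ty),\ \ \upsilon+\mathrm i\nu ty\big).$$

Its squared norm is $2\epsilon^2|\upsilon|^2+2\epsilon^2\nu^2|y_{j-1}|^2t^2$, with no cross term. The gradient of half the squared norm of (19) has components

$$\epsilon^2Z(p_j+3y_{j-1})\ \text{ in } y,\qquad T_j\mathbf t_k\ \text{ in } x,\qquad T_j=\epsilon^2\nu\operatorname{Im}(\bar p_jy_{j-1}).$$

So $H$ stays block diagonal between $(x,z)$ and $y$. Its $(x,z)$ part obeys (13) with the extra term $\gamma\iota\,\mathbf t_k\mathbf t_k'$, where

$$\iota=2\epsilon^2\nu^2\varrho^2(1+\lambda^2).$$

We initialize the $y$ part of $H$ as $\eta_3I$, with $\eta_3=\big(1+2\epsilon^2(1+\lambda+\lambda^2)\big)/\gamma$. It is then periodic, and after block $j$ it equals $\eta_jI$ with $1/(2\gamma)\le\eta_j\le2/\gamma$.

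*The motion of $y$.* Choose $p_j$ so that block $j$ moves $y$ from $y_{j-1}Z$ to $y_jZ$:

$$\epsilon^2p_j=\eta_j(y_{j-1}-y_j)-3\epsilon^2y_{j-1}-\mathbf 1_{\{j=3\}}\,y_2.$$

The final value $y_3Z(x^k)$ equals $y_0Z(x^{k+1})$, as the next cycle requires. This choice gives $T_j=-\nu\eta_j\operatorname{Im}(\bar y_jy_{j-1})$. Hence

$$T_1=T_2=0,\qquad T_3=-X,\qquad\text{where } X=\nu\eta_3\varrho^2.$$

*The motion of $x$.* Blocks 1 and 2 do not move $(x,z)$. At block 3 the gradient in $x$ is $(1-\mathrm iX)x^k$, and the gradient in $z$ vanishes. As in Lemma 4, the step is the required one precisely when

$$q=1-\mathrm iX. \tag{20}$$

The ratio $\iota/X=2\epsilon^2\nu(1+\lambda^2)/\eta_3$ is $o(1)$ and does not depend on $\varrho$. By (18), equation (20) is therefore a pair of real linear equations in $a^2$ and $X$:

$$a^2\omega^2\big(1-2\mathrm i\omega+o(\omega)\big)+X\big(\mathrm i+o(\omega)\big)=1+\mathrm i\omega+o(\omega).$$

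For small $\gamma$, the solution has $a^2\omega^2=1+o(1)$ and $X=(3+o(1))\omega$. Both are positive, so they determine $a$ and $\varrho$. Moreover,

$$\varrho\le2\gamma\epsilon^2,\qquad\nu\varrho=o(1),\qquad\iota=o(1),\qquad|p_j|\le C,$$

where $C$ does not depend on $\epsilon$. The EKF thus has an orbit of period $K$. The residual norm is the same at the end of every cycle, and it is $O(1)$.

*The assumptions.* Let $\epsilon g_{\rm aux}$ collect the residuals (19). Since $\nu|\hat y|\le1$ and $\nu\varrho\le1$, the function $g_{\rm aux}$ and its Jacobian are bounded by constants independent of $\epsilon$, and its Jacobian is $O(\nu)$-Lipschitz. Hence (A1) holds with

$$L=O(a^2+\nu)=O(\gamma^{-2/3}).$$

Conditions (A2) and (A4) hold with $\sigma^2=1/3$, by Lemma 5 and $1\le\gamma\eta_3\le2$.

For (A3), note that $g_{\rm aux}$ vanishes when $|x|\le\frac23$, so $\|g_{\rm aux}\|\le C\|g_{\rm main}\|$ everywhere. The Jacobian $J_{\rm main}$ of $g_{\rm main}$ is square. The vector $v=J_{\rm main}^{-1}g_{\rm main}$ has norm at most $\sqrt3\,\|g_{\rm main}\|$, so

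$$\|g-Jv\|=\epsilon\|g_{\rm aux}-J_{\rm aux}v\|\le C\epsilon\|g\|.$$

Fixing $\epsilon$ small gives (A3). We then require $\gamma$ to be small in terms of $\epsilon$, and obtain a $\kappa$-instance for all $\kappa\ge C\gamma^{-2/3}$. □

## 6. Conclusions

On the problem class (A1)–(A4), the EKF with small gains must advance its clock by $\Theta(\kappa)$ in the worst case. Forgetting determines how fast the clock runs. The schedules (1) make the method exponentially slow, whereas a suitable constant factor makes it polynomial and linearly convergent. Even the best constant factor does not reach the $O(\kappa)$ bound of regularized Gauss–Newton methods, and processing the data in three or more blocks costs a further factor of order $\sqrt\kappa$ in fixed dimension.

Several questions remain open. For two blocks, our bounds place $N^*$ between $c\kappa^2$ and $C\sqrt n\,\kappa^{5/2}$; the construction of section 5 needs a triangle. We have not determined the dependence on $n$, or whether a varying schedule can improve on the best constant one. Our small-gain lower bounds use the freedom in (A4), and we have not proved them for $H^0$ restricted to multiples of the identity.

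## References

[Ber96] D. P. Bertsekas, *Incremental least squares methods and the extended Kalman filter*, SIAM J. Optim., 6 (1996), pp. 807–822.

[CGP20] P. Cénac, A. Godichon-Baggioni, and B. Portier, *An efficient averaged stochastic Gauss–Newton algorithm for estimating parameters of non linear regressions models*, arXiv:2006.12920, 2020.

[CGT10] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[Dav76] W. C. Davidon, *New least squares algorithms*, J. Optim. Theory Appl., 18 (1976), pp. 187–197.

[Gla58] G. Glaeser, *Étude de quelques algèbres tayloriennes*, J. Analyse Math., 6 (1958), pp. 1–124.

[GOP15] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo, *A globally convergent incremental Newton method*, Math. Program., 151 (2015), pp. 283–313.

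[HAK07] E. Hazan, A. Agarwal, and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Machine Learning, 69 (2007), pp. 169–192.

[HuR13] G. P. Huang and S. I. Roumeliotis, *On filter consistency of discrete-time nonlinear systems with partial-state measurements*, in Proc. American Control Conference, 2013.

[JuU01] S. J. Julier and J. K. Uhlmann, *A counter example to the theory of simultaneous localization and map building*, in Proc. IEEE International Conference on Robotics and Automation, 2001.

[Lju79] L. Ljung, *Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems*, IEEE Trans. Automat. Control, AC-24 (1979), pp. 36–50.

[Luo91] Z. Q. Luo, *On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks*, Neural Comput., 3 (1991), pp. 226–245.

[MYF03] H. Moriyama, N. Yamashita, and M. Fukushima, *The incremental Gauss–Newton algorithm with adaptive stepsize rule*, Comput. Optim. Appl., 26 (2003), pp. 107–141.

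[Nes07] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[NeY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[Pap82] T. N. Pappas, *Solution of Nonlinear Equations by Davidon's Least Squares Method*, M.S. thesis, Massachusetts Institute of Technology, Cambridge, MA, 1982.

[Whi34] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.

[YuG26] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[ZLL24] Z. Zhou, Z. Liu, C. Liu, and L. Luo, *Incremental Gauss–Newton methods with superlinear convergence rates*, arXiv:2407.03195, 2024.
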